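# The Label Complexity of Multiclass Weak Supervision with Arbitrarily Correlated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels are needed to combine a given set of arbitrarily correlated weak supervision sources into a $k$-class classifier. The benchmark is the best deterministic labeling that the adversarial method of Mazzetto et al. (2021) could identify from exact statistics. For their generalized constraints, we compute the minimax excess risk up to a universal constant when the learner chooses adaptively which items to label. The formula holds for every finitely supported distribution of the source outputs, every $k$, and all numbers of labeled and unlabeled items. It is attained by choosing all the items in a single round.

We also determine the most that unlabeled data can save when the labeled items are random and the statistics identify the target. At fixed accuracy, the saving is a factor $\Theta(1)$ for generalized constraints and $\Theta(k)$ for risk constraints, however many sources are allowed.

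## 1. Introduction

Weak supervision replaces most hand labels with the outputs of rules and of classifiers built for other tasks. Such sources often share training data or heuristics, so their errors cannot be assumed independent.

Mazzetto et al. (2021) handle this for multiclass tasks by an adversarial method. A few labels give estimates of statistics of the sources, the estimates define a set of feasible labelings, and a model is trained against the worst feasible labeling. They propose two families of statistics. *Risk constraints* use one risk per source. *Generalized constraints* use the joint probability of each source output and each class. Their excess risk bound is governed by the diameter of the feasible set.

That bound does not say how many labels the task requires. Three questions remain about the particular sources at hand, whose correlations can be seen on unlabeled data. How does the number of labels depend on those correlations and on the number of classes? Which items should be labeled? How many labels do the unlabeled data save?

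**Contributions.** We introduce the *spanning time* $T$. Roughly, it is the number of unlabeled items drawn before the source outputs on a fresh item have been seen already or spanned $k$ times over.

1. For generalized constraints, we express the minimax excess risk in terms of $T$, up to a universal constant (§4). For small $\varepsilon$, excess risk $\varepsilon$ takes order $(\mathbb E T^{1/3})^3/\varepsilon^2$ well-chosen labels, or $(\mathbb E T^{1/2})^2/\varepsilon^2$ random labels.

2. We give a polynomial-time rule that selects the items to label without seeing any label. No adaptive strategy improves on it by more than a constant, on any distribution of source outputs (§4).

3. We prove a geometric lemma that cuts any such distribution into order $k$ cells, each as hard to learn as its size allows. This makes the lower bound tight in $k$ (§4.2).

4. We show that the two constraint families differ. At fixed accuracy, knowing the distribution of source outputs saves only a constant factor of random labels under generalized constraints. Under risk constraints it can save a factor of order $k$, and never more (§4.3).

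## 2. Related Work

Adversarial aggregation of classifiers on unlabeled data goes back to Balsubramani & Freund (2015). After the multiclass method of Mazzetto et al. (2021), An & Dasgupta (2024) and Álvarez et al. (2025) bounded the cost of using estimated statistics in place of exact ones. Their bounds involve the optimal dual weights, which depend on the unknown labels and can be arbitrarily large.

Our benchmark turns out to be a class of multiclass linear classifiers. For the worst input distribution, multiclass sample complexity was determined up to logarithms by Daniely & Shalev-Shwartz (2014), Cohen et al. (2025) and Pabbaraju (2026). Hanneke & Yang (2015) study binary active learning in the same worst-case sense. Lower bounds for a *given* distribution are known for binary linear classifiers under log-concavity (Balcan & Long, 2013), and for margin classifiers with independent sub-Gaussian features (Sabato et al., 2013). Those assumptions exclude most collections of weak sources. We know of no earlier formula for multiclass or active learning of linear classifiers that is tight on every distribution.

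Ben-David et al. (2008) asked how many labels can be saved by knowing the input distribution. At fixed accuracy, Darnstädt et al. (2013) bound the factor by the order of the VC dimension. Golovnev et al. (2019) show that it is $\Theta(\log n)$ for selecting one of $n$ binary sources. Section 4.3 determines it for weighted multiclass votes.

Several of our tools are borrowed. Lemma 6 uses the principal partition of a polymatroid (Fujishige, 1980). Lemma 8 is a variant of the Forster (2002) transform, proved with a regularized objective of Tyler (1987). Decompositions of this kind were used for learning by Diakonikolas et al. (2021). Lemma 4 adds a chaining argument to the proxy classes and label lists of Cohen et al. (2025). The last step of the lower bound in Theorem 5 is a van Trees argument (Gill & Levit, 1995).

## 3. Preliminaries

The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. All proofs are in Appendix A.

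There are $k\ge2$ classes and $n$ sources. Source $\lambda_i$ maps an item $x$ to a probability vector over its own $k_i$ outputs. We identify an item with
$$z=(\lambda_1(x),\dots,\lambda_n(x))\in\mathbb R^d,\qquad d=\textstyle\sum_i k_i .$$
The coordinates of $z$ sum to $n$. Hence distinct items are not parallel, and constants are linear functions of $z$. The distribution $P$ of $z$ has a finite support $\mathcal Z$ and is otherwise arbitrary.

A *labeling* assigns to each $z\in\mathcal Z$ a distribution of its class $y\in[k]$. The risk of a classifier is $R(h)=\Pr[h(z)\ne y]$.

Given a statistic $\phi(z,y)\in\mathbb R^D$, the *exact feasible set* consists of the labelings with the same value of $\mathbb E\phi$ as the true one. It is the feasible set of Mazzetto et al. (2021) with no estimation error. Their two families are as follows.

- **Risk constraints**, for the Brier or expected 0-1 loss and $k_i=k$, correspond to $\phi(z,y)=([\lambda_1]_y,\dots,[\lambda_n]_y)$.
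- **Generalized constraints** correspond to $\phi(z,y)=e_y\otimes z$.

For risk constraints we assume that the $k$ vectors $\phi(z,y)$ are distinct at each $z$. Otherwise, keep at $z$ one class from each group that the sources cannot tell apart.

Let $h_\theta(z)=\arg\max_y\theta\cdot\phi(z,y)$, with ties going to the smallest class. Let $\mathcal H_\phi$ be the set of classifiers $h_\theta$ that have no ties on $\mathcal Z$. For risk constraints these are weighted votes of the sources. For generalized constraints we write simply $\mathcal H$.

**Lemma 1** (Labelings of Zero Diameter)**.**

1. A deterministic labeling is the only member of its exact feasible set if and only if it belongs to $\mathcal H_\phi$.
2. For generalized constraints and any true labeling, $\min_{h\in\mathcal H}R(h)$ is at most twice the minimax risk of randomized classifiers over the exact feasible set.

We therefore take $\mathcal H_\phi$ as the benchmark. A learner receives $m$ independent items from $P$, each with an independently drawn hidden label. It requests at most $m_L$ of these labels, adaptively, where $1\le m_L\le m$. It then returns any classifier $\hat h$. Define
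$$\mathcal E(P,m,m_L)\doteq\inf_{\text{learners}}\ \sup_{\text{labelings}}\Big(\mathbb E R(\hat h)-\min_{h\in\mathcal H}R(h)\Big),$$
where the learner *may know $P$*. The case $m=m_L$ describes $m_L$ random labels together with unlimited unlabeled data.

## 4. Learning Algorithm

The algorithm sorts the items by how soon their source outputs become linearly redundant.

**Definition 2** (Spanning Time)**.** Draw $z_1,z_2,\ldots$ independently from $P$, and maintain $k$ linearly independent sets $B_1,\dots,B_k$, initially empty. A vector is *covered* if it belongs to some $B_i$ or to the span of every $B_i$. If $z_t$ is not covered, *store* it in the first $B_i$ whose span does not contain it.

Let $G_t$ be the covered set and $N_t$ the number of stored vectors after $t$ draws. For an independent $z\sim P$, the *spanning time* is
$$T\doteq\min\{t: z\in G_t\}.$$

For an integer $s\ge1$, let $r(s)=\mathbb E\min(T,s)$ and $\tau_s(z)=\mathbb E[\min(T,s)\mid z]$.

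**Lemma 3** (Spanning Time Properties)**.**

1. We have $\mathbb EN_s=r(s)$, and the measure $u(z)=\tau_s(z)P(z)$ on $\mathcal Z$ satisfies
$$0<u(z)\le1,\qquad u(U)\le k\dim U\ \text{ for every subspace }U. \tag{1}$$
2. If $I\subseteq G_s$ and $|I\cap U|\le k\dim U$ for every subspace $U$, then $|I|\le2N_s$.
3. We have $\mathbb E[P(\mathcal Z\setminus G_s)^2]\le4r(s)^2/s^2$.

On $G_t$, every member of $\mathcal H$ is a tie-free linear classifier for a statistic of dimension at most $3N_t$. The subspace $\bigcap_i\operatorname{span}B_i$ has dimension at most $N_t/k$, so it needs at most $N_t$ parameters. Each stored vector outside it gets two private coordinates $(y,-y^2)$, which can select any class. The next lemma therefore applies on $G_t$.

**Lemma 4** (Learning One Stratum)**.** For every statistic $\phi$ of dimension at most $D$, there is a learner that uses $\ell\ge0$ independent labeled examples, does not know their distribution, and achieves
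$$\mathbb ER(\hat h)\le\min_{h\in\mathcal H_\phi}R(h)+C\sqrt{D/(\ell+D)} .$$

> **Algorithm 1** Stratified Labeling
>
> **Input:** Unlabeled items $z_1,\dots,z_m$, label budget $m_L$. If $m=1$, return any classifier.
>
> 1. Let $M=\lfloor m/2\rfloor$ and $J=\lfloor\log_2M\rfloor$. Run Definition 2 on the first $2^J$ items.
> 2. Form strata $A_0=G_1$ and $A_j=G_{2^j}\setminus G_{2^{j-1}}$ for $1\le j\le J$. Let $D_j=3N_{2^j}$, and let $M_j$ count the last $M$ items that lie in $A_j$.
> 3. Choose integers $0\le\ell_j\le M_j$ with $\sum_j\ell_j\le m_L$ that minimize
> $$\Gamma=\sum_{j=0}^J\frac{M_j}{M}\sqrt{\frac{D_j}{\ell_j+D_j}} .$$
> 4. In each $A_j$, request the labels of the first $\ell_j$ of those $M_j$ items, and apply Lemma 4.
>
> **Output:** The classifier that uses the $j$-th result on $A_j$ and is arbitrary elsewhere.

The selection in steps 1–3 takes polynomial time, by Gaussian elimination and greedy allocation. The learner of Lemma 4 is not computationally efficient.

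For real $s\ge1$, define
$$\Psi_\alpha(s)\doteq\mathbb E\big[\min(1,T/s)^\alpha\big].$$
The function $s\Psi_{1/3}(s)$ increases continuously from $1$ to infinity. Let $s_L$ be the solution of $s_L\Psi_{1/3}(s_L)=m_L$.

**Theorem 5** (Optimal Excess Risk)**.** For all $k$, $P$ and $1\le m_L\le m$,
$$\mathcal E(P,m,m_L)\asymp\Psi_{1/2}(m)+\Psi_{1/3}(s_L).$$
Algorithm 1 attains the upper bound, although it is not adaptive and does not know $P$. The lower bound holds even for labelings that have a Bayes classifier in $\mathcal H$. When $m=m_L$, the right-hand side is $\asymp\Psi_{1/2}(m_L)$.

### 4.1. Applications

**Duplicated sources.** The spanning time is invariant under injective linear maps of $z$. Adding copies of sources, or any sources that are linear functions of the existing ones, therefore costs no labels. Mazzetto et al. (2021) observe robustness to exact copies experimentally.

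**Nearly duplicated sources.** Let $\mathcal Z$ span a space of dimension $d'$. Suppose that $P$ is uniform on at least $4kd'$ vectors, any $d'$ of which are independent. Then $\Pr[T\ge kd']\ge3/4$ and $\mathbb ET\le kd'$, so
$$\mathcal E(P,m,m_L)\asymp\min\Big(1,\sqrt{kd'/m_L}\Big).$$
For $n$ copies of one soft $k$-class source, the dimension is at most $k$. After an arbitrarily small generic perturbation on a large pool, it is $n(k-1)+1$. Against this benchmark, strong correlation alone saves no labels.

**Rules with small coverage.** Suppose that exactly one rule fires on each item, that rule $i$ fires with probability proportional to $i^{-4/3}$, and that there are at least $C\varepsilon^{-3}$ rules. Then $\Pr[T>t]\asymp t^{-1/4}$ over the relevant range. Excess risk $\varepsilon$ takes order $\varepsilon^{-4}$ random labels, or order $\varepsilon^{-3}$ selected labels.

### 4.2. Statistical Lower Bounds

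The lower bound uses two measures on $\mathcal Z$. The measure $u$ from Lemma 3 counts degrees of freedom. A second measure $w$ records the cost of an error at each item. We first arrange the items in layers with a common cost per dimension.

**Lemma 6** (Layers)**.** Let $u,w$ be positive measures on a finite set $S$ of nonzero vectors, with $u(U)\le\kappa\dim U$ for every subspace $U$. There are subspaces $0=V_0\subset\dots\subset V_J$, numbers $\pi_j>0$, and sets $S_j\subseteq S\cap(V_j\setminus V_{j-1})$ such that $w(\bigcup_jS_j)\ge w(S)/2$ and
$$w(S_j\cap U)\le\pi_j\dim(U/V_{j-1})\ \text{ for }U\supseteq V_{j-1},\qquad \pi_ju(z)\le2\kappa w(z)\ \text{ for }z\in S_j. \tag{2}$$

A binary classifier has one parameter per dimension, while $u$ can have mass $k$ per dimension. We must therefore split the items among order $k$ pairs of classes. An arbitrary split will not do, because the regions of a linear classifier are convex. The next lemma is the main geometric step. Call a set $H$ *light* if $u(H\cap U)\le2\dim U$ for every subspace $U$.

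**Lemma 7** (Light Halfspaces)**.** Let sets $S_j\subseteq\mathcal Z\cap(V_j\setminus V_{j-1})$ satisfy (2) with $\kappa=k$, and let $u\le1$. Suppose that for each $j$ some linear functional vanishes on $V_{j-1}$ and is positive on $S_j$. Then there is a linear functional $f$, nonzero on $S=\bigcup_jS_j$, such that $H=\{z\in S:f(z)>0\}$ is light and $w(H)\ge w(S)/(2k)$.

Within each piece, a change of coordinates spreads the items over many directions. We state this for matrices, as needed in Section 4.3.

**Lemma 8** (Isotropic Position)**.** Let $u$ be a positive measure on a finite index set. For each index $z$, let $\mathcal Q_z$ be a finite nonempty family of positive semidefinite matrices with a common range $L_z\ne0$. Suppose that $u\{z:L_z\subseteq U\}\le\dim U$ for every subspace $U$. Then there are a positive definite $A$, and matrices $Q_z$ minimizing $\operatorname{tr}(AQA)$ over $Q\in\mathcal Q_z$, such that
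$$\sum_zu(z)\frac{AQ_zA}{\operatorname{tr}(AQ_zA)}\preceq2I .$$

Together these lemmas give a family of classifiers in which a label at one item says little about the others.

**Lemma 9** (Hard Labelings)**.** Let $u$ satisfy (1), and let $w$ be a positive measure on $\mathcal Z$. There are a set $S\subseteq\mathcal Z$ with $w(S)\ge c\,w(\mathcal Z)$, unit vectors $(v_z)_{z\in S}$, and distinct classes $y_z^+,y_z^-$ for each $z\in\mathcal Z$, with the following properties.

1. The set $S$ is partitioned into blocks, and vectors from different blocks are orthogonal. For each block $B$ and each $z\in B$,
$$\sum_{z'\in B}w(z')v_{z'}v_{z'}^\top\preceq12\,\frac{w(z)}{u(z)}\,I .$$
2. For every $g$ orthogonal to no $v_z$, some $h_g\in\mathcal H$ satisfies $h_g(z)\in\{y_z^+,y_z^-\}$ on $\mathcal Z$ and $h_g(z)=y_z^{\operatorname{sign}(g\cdot v_z)}$ on $S$.

### 4.3. The Value of Unlabeled Data

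We now compare the two constraint families. The labeled items are random, as in Mazzetto et al. (2021). The target belongs to $\mathcal H_\phi$, so its exact feasible set has diameter zero.

The supervised baseline is the *maximum-margin rule*. It returns $h_\theta$ for the shortest $\theta$ such that $\theta\cdot(\phi(z,y)-\phi(z,y'))\ge1$ for every example $(z,y)$ and every $y'\ne y$. It runs in polynomial time and uses no unlabeled data.

**Theorem 10** (Limits on the Value of Unlabeled Data)**.** Let $\kappa=1$ for generalized constraints and $\kappa=k$ for risk constraints. Suppose that a learner that knows $P$ and receives $m_L\ge1$ random labeled examples has expected risk at most $\varepsilon>0$ for every target in $\mathcal H_\phi$. Then the maximum-margin rule with $s\ge C\kappa m_L/\varepsilon$ labeled examples has expected risk at most $C\varepsilon$ for every such target.

The factor $k$ is necessary.

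**Theorem 11** (Unlabeled Data Can Save a Factor $k$)**.** For every $\varepsilon\in(0,1)$ and $k\ge C\varepsilon^{-4}$, there is a family of distributions of $\lfloor k/2\rfloor$ soft sources with the following properties under risk constraints.

1. A learner that knows the distribution reaches expected risk $\varepsilon$ for every target in $\mathcal H_\phi$ from $C/\varepsilon^2$ labeled examples.
2. Every learner that receives only $c\varepsilon^4k$ labeled examples has expected risk at least $1/10$ for some distribution in the family and some target in $\mathcal H_\phi$.

## 5. Conclusion

Under generalized constraints, the spanning time determines the number of labels needed to combine any given sources, and one round of label selection is optimal. Under risk constraints, unlabeled data can also reduce the number of random labels, by a factor linear in the number of classes.

These results are worst-case over labelings and place no bound on the weights. Margin or low-noise assumptions can give smaller label complexities. Theorems 10 and 11 match in $k$ at fixed accuracy, but not in $\varepsilon$. We do not know whether the factor $k$ is attained by sources that cast only hard votes.

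## A. Deferred Proofs

We use five standard facts. The last three can be found in Boucheron et al. (2013).

- **(F1)** Suppose that $X(g,h)$ is centered and $a$-sub-Gaussian in the random parameter $g$ for each fixed $h$. If $\hat h$ is computed from a sample, then $\mathbb EX(g,\hat h)\le a\sqrt{2I(g;\text{sample})}$ (Xu & Raginsky, 2017).
- **(F2)** A family of events of VC dimension at most $v\ge1$ has a $\delta$-cover, in probability of symmetric difference, of log-size at most $Cv\ln(2/\delta)$ for $0<\delta\le1$ (Haussler, 1995).
- **(F3)** Consider at most $e^K$ functions, $K\ge1$, each bounded by $1$ and of variance at most $v$. The expected largest deviation of their averages over $t$ independent samples is at most $C(\sqrt{vK/t}+K/t)$.
- **(F4)** Let $g$ be standard Gaussian and $\omega=\mathbb E\max_yg\cdot b_y$. The maximum has variance at most $\max_y\|b_y\|^2$. Any $\delta$-separated subset of the vectors $b_y$ has log-size at most $C\omega^2/\delta^2$.
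- **(F5)** The noise operator $\mathsf T_\rho$ on the uniform Boolean cube satisfies $\|\mathsf T_\rho F\|_p\le\|F\|_2$ for $p\ge2$ and $0\le\rho\le(p-1)^{-1/2}$.

We also use the classical leave-one-out bound for the maximum-margin rule. By the KKT conditions and Carathéodory's theorem, its solution is a nonnegative combination of linearly independent active constraint vectors. Call the examples that own these constraints the *support*, using one copy of any repeated example. Every subsample that contains the support has the same solution. By exchangeability,
$$\text{expected risk with $s$ examples}\ \le\ \frac{\mathbb E[\text{size of the support of $s+1$ examples}]}{s+1}. \tag{3}$$

**Proof of Lemma 1.** A deterministic labeling $h$ shares its statistics with another labeling exactly when some nontrivial nonnegative combination of the vectors $\phi(z,h(z))-\phi(z,y)$, $y\ne h(z)$, vanishes. By Gordan's theorem, this fails exactly when some $\theta$ has positive inner product with all of them.

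For part 2, let the minimax classifier predict $y$ with probability $q_y(z)$. By linear programming duality, there is a $\theta$ for which its worst-case risk equals
$$\mathbb E\Big[\max_{y'}\big(1-q_{y'}(z)+\theta\cdot\phi(z,y')\big)-\theta\cdot\phi(z,y)\Big].$$
The integrand is nonnegative. If $h_\theta(z)\ne y$, it is at least $\max(1-q_y,1-q_{h_\theta(z)})\ge1/2$. Small class-dependent constants remove the ties of $h_\theta$ without changing it, so $h_\theta\in\mathcal H$. ∎

**Proof of Lemma 3.** The vector $z$ is stored at time $t+1$ with probability $P(z)\Pr[z\notin G_t]$, and it is stored at most once. Summing over $t<s$ shows that $u(z)$ is the probability that $z$ is stored by time $s$. At most $k\dim U$ stored vectors lie in $U$. This proves part 1.

The subspace $\bigcap_i\operatorname{span}B_i$ has dimension at most $N_s/k$, so it contains at most $N_s$ members of $I$. The other members are stored. This proves part 2.

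For part 3, fix $t<s$ and run a fresh copy of the process on $z_{t+1},\dots,z_s$. The fresh copy covers every vector that the original process stores during this period. Part 2 gives $\mathbb E[N_s-N_t\mid z_1,\dots,z_t]\le2r(s)$.

Put $q_t=P(\mathcal Z\setminus G_t)$. The conditional expectation just bounded is also that of $\sum_{i=t}^{s-1}q_i$. Since $q_t$ is nonincreasing,
$$s^2\,\mathbb Eq_s^2\le\mathbb E\Big(\sum_{t<s}q_t\Big)^2\le2\,\mathbb E\sum_{t<s}q_t\sum_{i=t}^{s-1}q_i\le4r(s)^2. \qquad∎$$

**Proof of Lemma 4.** Split the examples into three groups of size $t=\lfloor\ell/3\rfloor$. We may assume that $t/D$ exceeds a large constant, since otherwise the bound is trivial. Put $L=\lceil\ln(et/D)\rceil$ and $K=DL$. *Accuracy* means one minus risk.

*The learner.* Let $\mathcal N$ contain the maximum-margin solutions of all separable subsamples of the first group that have size at most $D$. Then $\ln|\mathcal N|\le K$. A *list* is a map $\mu(z)=\{h_{\theta_1}(z),\dots,h_{\theta_L}(z)\}$ with all $\theta_i\in\mathcal N$, repetitions allowed. Let $h_\theta^\mu$ maximize $\theta\cdot\phi(z,y)$ over $y\in\mu(z)$, with the same tie rule as before.

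On the second group, maximize empirical accuracy once over all $h_\theta$ and once over all $h_\theta^\mu$, with $\theta\in\mathcal N$. Use the third group to choose between the two results, at expected cost $C/\sqrt t$.

Let $h^*$ be the best classifier in $\mathcal H_\phi$. The examples on which $h^*$ is correct are separable, and their maximum-margin solution belongs to $\mathcal N$. The argument for (3) shows that this solution is wrong on a fresh example, while $h^*$ is correct, with probability at most $D/t$. So the best accuracy $a^*$ in $\mathcal N$ satisfies $\mathbb Ea^*\ge1-R(h^*)-D/t$.

Condition on the first group. It suffices to show that one of the two maximizers has expected accuracy at least $a^*-C\sqrt{D/t}$.

*Case 1: some $h_\theta^\mu$ has accuracy at least $a^*+1/L$.* By (F3), the second maximizer has expected accuracy at least $a^*+1/L-C\sqrt{(L+1)K/t}\ge a^*$.

*Case 2: there is no such rule.* Let $\mathcal G\subseteq\mathcal N$ contain the parameters with accuracy at least $a^*-1/L$. By Hoeffding's inequality, the first maximizer lies outside $\mathcal G$ with probability at most $e^{K-t/(2L^2)}\le D/t$.

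Let $E_\theta$ and $E_\theta^\mu$ be the events that $h_\theta$ and $h_\theta^\mu$ are correct. For each integer $1\le i\le L$, there is a list with at most $i$ members such that
$$\Pr[E_\theta\text{ and }y\notin\mu(z)]\le1/i\qquad\text{for all }\theta\in\mathcal N .$$
To construct it, start with any member and keep adding violators. Each addition increases $\Pr[y\in\mu(z)]$ by more than $1/i$.

For this list, $\Pr[E_\theta\setminus E_\theta^\mu]\le1/i$. For $\theta\in\mathcal G$, the case assumption gives $\Pr[E_\theta^\mu]\le\Pr[E_\theta]+2/L$. Hence $\Pr[E_\theta\triangle E_\theta^\mu]\le4/i$.

Whether an example belongs to $E_\theta^\mu$ depends on the signs of at most $i$ linear forms in $\theta$. So $N\ge D$ examples admit at most $(CNi/D)^D$ patterns, and these events have VC dimension at most $CD\ln(2i)$. By (F2), the family $\{E_\theta:\theta\in\mathcal G\}$ contains a $(10/i)$-net of log-size at most $\min(K,CD\ln^2(2i))$.

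Chain through these nets for $i=1,2,4,\ldots\le L$, and finish with the whole family. By (F3), the expected largest deviation over $\mathcal G$ is at most
$$C\sum_i\sqrt{\frac{D\ln^2(2i)}{it}}+C\sqrt{\frac{K}{Lt}}+\frac{CK\ln(2L)}{t}\le C\sqrt{\frac Dt}.$$
The first maximizer therefore has the required accuracy. ∎

**Proof of Theorem 5.** The lower bound uses Lemma 9, which is proved below.

*Upper bound.* Since $\Psi_{1/2}(m)\ge m^{-1/2}$, we may assume $m\ge2$. Put $p_j=P(A_j)$ and $\rho_j=r(2^j)/2^j=\mathbb E\min(1,T/2^j)$. Lemma 3 gives
$$\mathbb Ep_j^2\le16\rho_j^2,\qquad \mathbb ED_j=3\cdot2^j\rho_j. \tag{4}$$
Summing geometric series on each side of $2^j=T$ gives
$$\sum_{j\ge0:\,2^j\le s}\rho_j(2^j/s)^\alpha\le C\Psi_\alpha(s)\qquad\text{for }\alpha\in\{1/3,1/2\}. \tag{5}$$

Condition on the first $2^J$ items and on the strata of the last $M$ items. The labeled examples in $A_j$ are then independent draws conditioned on $A_j$. By Lemma 4, the conditional expected excess risk is at most
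$$C\sum_jp_j\sqrt{D_j/(\ell_j+D_j)}+P(\mathcal Z\setminus G_{2^J}).$$
The last term has mean at most $\Pr[T>m/6]\le C\Psi_{1/2}(m)$. Chebyshev's inequality gives $p_j\Pr[M_j<Mp_j/2\mid p_j]\le4/M$, and $(J+1)/M\le C/\sqrt m$. The expected excess risk is therefore at most $C\,\mathbb E\Gamma+C\Psi_{1/2}(m)$.

We bound $\Gamma$ by exhibiting an allocation. For $2^j\le s_L$, put
$$a_j=\rho_j(2^j/s_L)^{1/3},\qquad \ell_j=\min\big(M_j,\lfloor c\,s_La_j\rfloor\big),$$
and put $\ell_j=0$ otherwise. By (5), $\sum_ja_j\le Cm_L/s_L$, so this allocation is feasible for small $c$.

Strata with $2^j>s_L$ contribute at most $\Pr[T>s_L/2]\le C\Psi_{1/3}(s_L)$ in expectation. By (4) and Cauchy–Schwarz, each other stratum contributes at most
$$\frac{\mathbb E[p_j\sqrt{D_j}]}{\sqrt{c\,s_La_j}}+\frac{\mathbb E\sqrt{M_jD_j}}{M}\le Ca_j+C\rho_j\sqrt{2^j/m}.$$
Summing with (5) proves the upper bound.

*Lower bound.* Fix an integer $s\ge1$ and a function $\eta:\mathcal Z\to(0,1]$. Apply Lemma 9 with $u=\tau_sP$ and $w=\eta P$, and draw a standard Gaussian vector $g$. Let item $z$ have class $y_z^\pm$ with probability $(1\pm b_z)/2$, where
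$$b_z=\tfrac12\eta(z)\tanh(g\cdot v_z)\ \text{ on }S,\qquad b_z=0\ \text{ elsewhere}.$$
Almost surely, $h_g\in\mathcal H$ is a Bayes classifier.

Fix any learner. Let $\nu(z)$ be the expected number of labels that it requests at items equal to $z$, averaged also over $g$. Then $\nu(z)\le mP(z)$ and $\sum_z\nu(z)\le m_L$. Put $\sigma_z=1$ if $\hat h(z)=y_z^+$, and $\sigma_z=-1$ otherwise. The excess risk at $z$ is at least $(|b_z|-\sigma_zb_z)/2$.

Fix $z\in S$, and let $F(g)=\mathbb E[\sigma_z\mid g]$. With $\varphi$ the standard normal density, define
$$\psi(t)=\varphi(t)^{-1}\int_t^\infty\tanh(x)\varphi(x)\,dx .$$
This function is even, and $0\le\psi\le1$ because $0\le\tanh x\le x$ for $x\ge0$. Integration by parts gives
$$\mathbb E[\sigma_z\tanh(g\cdot v_z)]=\mathbb E[\psi(g\cdot v_z)\,\partial_{v_z}F(g)] .$$

The derivative equals $\mathbb E[\sigma_z\Lambda\mid g]$, where $\Lambda$ is the derivative in direction $v_z$ of the log-likelihood of the requested labels. Given $g$, the variable $\Lambda$ is a sum of martingale differences, one for each request. A request outside $S$ contributes zero. A request at $z'\in S$ contributes conditional variance
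$$\frac{(\partial_{v_z}b_{z'})^2}{1-b_{z'}^2}\le\eta(z')^2(v_z\cdot v_{z'})^2 .$$
By Cauchy–Schwarz,
$$\mathbb E[\sigma_z\tanh(g\cdot v_z)]\le\sqrt{I_z},\qquad I_z\doteq\sum_{z'\in S}\nu(z')\eta(z')^2(v_z\cdot v_{z'})^2 .$$

Let $a=\mathbb E|\tanh(g\cdot v_z)|$, a positive constant. The expected excess risk is at least
$$\frac14\sum_{z\in S}w(z)\big(a-\sqrt{I_z}\big)\ge\frac14\sum_{z\in S}w(z)\Big(\frac a2-\frac{I_z}{2a}\Big).$$
Lemma 9 gives $\sum_{z\in S}w(z)(v_z\cdot v_{z'})^2\le12\eta(z')/\tau_s(z')$. So the expected excess risk is at least
$$c\,\mathbb E\eta(z)-C\sum_z\nu(z)\frac{\eta(z)^3}{\tau_s(z)}. \tag{6}$$

We apply (6) twice, with a small constant $\beta>0$. In both cases we use Jensen's inequality in the form $\mathbb E(\tau_s/s)^\alpha\ge\Psi_\alpha(s)$.

First take $s=m$ and $\eta=\beta(\tau_s/s)^{1/2}$. Since $\nu\le mP$, the quantity (6) is at least
$$(c\beta-C\beta^3)\,\mathbb E(\tau_m/m)^{1/2}\ge c\,\Psi_{1/2}(m).$$
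Next take $s=\lceil s_L\rceil\le2s_L$ and $\eta=\beta(\tau_s/s)^{1/3}$. Then (6) is at least
$$c\beta\,\Psi_{1/3}(s)-C\beta^3m_L/s\ge(2^{-1/3}c\beta-C\beta^3)\Psi_{1/3}(s_L)\ge c\,\Psi_{1/3}(s_L).$$
The larger of the two bounds proves the claim.

*The case $m=m_L$.* Put $X=\min(1,T/s_L)$ and $e=\mathbb EX^{1/3}$, so that $T/m_L\ge X/e$. On the event $X^{1/3}\ge e/2$, we have $\min(1,T/m_L)^{1/2}\ge X^{1/3}/\sqrt2$. This event contributes at least $e/2$ to $\mathbb EX^{1/3}$. Hence $\Psi_{1/3}(s_L)\le2\sqrt2\,\Psi_{1/2}(m_L)$. ∎

**Proof of Lemma 6.** Given $V_{j-1}$, choose $V_j$ with $V_{j-1}\subsetneq V_j\subseteq\operatorname{span}S$ to maximize
$$\pi_j=\frac{w(V_j\setminus V_{j-1})}{\dim(V_j/V_{j-1})},$$
and stop at $V_J=\operatorname{span}S$. Maximality gives the first inequality in (2), and also $\pi_1\ge\dots\ge\pi_J>0$. With $\pi_{J+1}=0$, summation by parts gives
$$\sum_j\pi_ju(V_j\setminus V_{j-1})=\sum_j(\pi_j-\pi_{j+1})u(V_j)\le\kappa\sum_j\pi_j\dim(V_j/V_{j-1})=\kappa\,w(S).$$
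The points that violate $\pi_ju(z)\le2\kappa w(z)$ in their own layer thus have total $w$-mass at most $w(S)/2$. Delete them. ∎

**Proof of Lemma 7.** We move a hyperplane until its positive side collects too much mass from some subspace. We then freeze it on that subspace and continue moving.

Start with $f=0$ and treat the layers in order. During stage $j$, let $H$ be the set of points of $S_1\cup\dots\cup S_j$ where $f>0$. Between moves, $f$ is nonzero on all of these layers. We maintain a subspace $F$, with $V_{j-1}\subseteq F\subseteq V_j$, such that:

- (a) $H\cap F$ is light;
- (b) $u(H\cap S_j\cap F)\ge\dim(F/V_{j-1})$;
- (c) $u(H\cap(U\setminus F))<\dim(U/F)$ whenever $F\subsetneq U\subseteq V_j$.

If (a) holds, and (c) holds with its right-hand side doubled, then $H$ is light. Indeed, $H\subseteq V_j$, and for $U\subseteq V_j$ we have
$$u(H\cap U)\le2\dim(U\cap F)+2\dim\big((U+F)/F\big)=2\dim U. \tag{7}$$

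To begin stage $j$, put $F=V_{j-1}$. Subtract from $f$ a large multiple of the functional that vanishes on $V_{j-1}$ and is positive on $S_j$. Then $H\cap S_j$ is empty. The set $H$ is light from the previous stage, so (a)–(c) hold.

If $S_j\subseteq F$, the stage ends. Otherwise, choose a functional $f'$ that vanishes on $F$ and is nonzero on $S_j\setminus F$. Choose its sign so that it is positive on at least half of the $w$-mass of $S_j\setminus F$.

No two items are parallel, so the vectors $z/f'(z)$ for $z\in S_j\setminus F$ are distinct. After a small perturbation of $f$ that changes no signs, the ratios $f(z)/f'(z)$ are distinct too. Now follow $f+tf'$ as $t$ increases from zero. Points in $F$ keep their signs, and the other points change sign one at a time.

If (c) never fails, take $t$ beyond the last sign change and end the stage. Otherwise, stop just after the first change that breaks (c). One point of $u$-mass at most $1$ has entered $H$. Thus (c) still holds with its right-hand side doubled, and $H$ is light by (7).

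Replace $F$ by an inclusion-maximal subspace $F'\subseteq V_j$ that violates (c). Property (a) holds because $H$ is light. Adding the inequality $u(H\cap(F'\setminus F))\ge\dim(F'/F)$ to the old (b) gives the new (b). Every $U\supsetneq F'$ satisfies the old (c), by maximality, and subtracting the same inequality gives the new (c). Repeat with the new $F$. Its dimension has increased, so the stage terminates.

At the end of the stage, $H$ is light by (7), and it contains at least half of the $w$-mass of $S_j\setminus F$. Also, (b) and (2) give
$$w(H\cap S_j\cap F)\ge\frac{\pi_j}{2k}\dim(F/V_{j-1})\ge\frac{w(S_j\cap F)}{2k}.$$
So $w(H\cap S_j)\ge w(S_j)/(2k)$. Later stages change no signs on $S_j$, and summing over $j$ finishes the proof. ∎

**Proof of Lemma 8.** Minimize
$$\Phi=\sum_zu(z)\ln\operatorname{tr}(MQ_z)-2\ln\det M+\operatorname{tr}M$$
over positive definite $M$ and the finitely many choices of the $Q_z$. We first show that the minimum exists for each choice.

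There is a $\delta>0$ such that, for every subspace $U$, the indices with $\operatorname{tr}(\Pi_{U^\perp}Q_z)<\delta$ have ranges that together span at most $\dim U$ dimensions. Here $\Pi$ denotes orthogonal projection. To see this, fix a set of indices whose ranges span more than $j$ dimensions. The largest of their traces is a positive continuous function on the compact space of $j$-dimensional subspaces, and there are finitely many such sets.

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $M$, and let $U_j$ be spanned by the first $j$ eigenvectors. Let $j(z)\ge1$ be the least $j$ with $\operatorname{tr}(\Pi_{U_j^\perp}Q_z)<\delta$. Then $\operatorname{tr}(MQ_z)\ge\delta\mu_{j(z)}$, and the hypothesis gives $u\{z:j(z)\le j\}\le j$. Summation by parts yields
$$\Phi\ge\sum_zu(z)\ln\delta+\sum_j\big(\ln\min(\mu_j,1)-2\ln\mu_j+\mu_j\big).$$
This tends to infinity when any eigenvalue tends to zero or infinity, so a minimizer exists.

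At a joint minimizer, each $Q_z$ minimizes $\operatorname{tr}(MQ)$. Differentiating in $M$ gives
$$\sum_zu(z)\frac{Q_z}{\operatorname{tr}(MQ_z)}=2M^{-1}-I .$$
Multiply on both sides by $A=M^{1/2}$. ∎

**Proof of Lemma 9.** *Cells.* We first construct a tie-free linear classifier with at most $k/2$ regions, called cells. We also find sets $H_i$, contained in distinct cells, with total $w$-mass at least $c\,w(\mathcal Z)$ and with $u(H_i\cap U)\le3\dim U$ for every $U$. If $k\le3$, take one cell and $H_1=\mathcal Z$.

Let $k\ge4$. Apply Lemma 6 with $\kappa=k$. In each layer, choose a functional that vanishes on $V_{j-1}$ and is positive on at least half of the $w$-mass of $S_j$, and keep only that part.

Apply Lemma 7 a total of $L=\lfloor k/2\rfloor-1\ge k/5$ times, each time to the points not yet captured. Its hypotheses pass to subsets. We obtain functionals $f_1,\dots,f_L$ and disjoint light sets $H_1,\dots,H_L$, of total mass at least $(1-e^{-1/10})w(\mathcal Z)/4$.

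Perturb the $f_i$ slightly so that they are nonzero on all of $\mathcal Z$. Assign $z$ to the first $i$ with $f_i(z)>0$, or to cell $L+1$ if there is none. For small $\delta$, this is the tie-free linear classifier with scores $\delta^if_i$ for $i\le L$ and score $0$ for the last cell. Each $H_i$ lies in cell $i$.

*Blocks.* Apply Lemma 6 inside each $H_i$ with $\kappa=3$, and take the resulting sets as the blocks. They retain half of the mass.

Consider a block $B\subseteq V_j\setminus V_{j-1}$, and let $\Pi$ project onto $V_j\cap V_{j-1}^\perp$. By (2), Lemma 8 applies in this space to the measure $w/\pi_j$ and the single matrices $(\Pi z)(\Pi z)^\top$. Put $v_z=A\Pi z/\|A\Pi z\|$. Then
$$\sum_{z'\in B}w(z')v_{z'}v_{z'}^\top\preceq2\pi_jI,$$
and $\pi_j\le6w(z)/u(z)$ for every $z\in B$. Place different blocks in orthogonal summands of one Euclidean space. This proves part 1.

*Classifiers.* Give each cell its own pair of classes. Fix $g$, and let $g_B$ be its component for block $B$. The functional $z\mapsto g_B\cdot A\Pi z$ has the sign of $g\cdot v_z$ on $B$, and it vanishes on all earlier blocks of the same cell.

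A sum of these functionals with rapidly increasing positive coefficients therefore has the required signs on all blocks of cell $i$. Perturb it to a functional $a_i$ that is nonzero on $\mathcal Z$. In a cell without blocks, take any such functional.

Give the two classes of cell $i$ the score of that cell plus or minus $\delta'a_i$, with $\delta'$ small. If a class is unused, give it a very negative constant score. This defines $h_g$. ∎

**Proof of Theorem 10.** Let $C_1$ be a sufficiently large constant.

*Generalized constraints.* The constraint vectors of items in a subspace $U$ lie in $\mathbb R^k\otimes U$. So the support contains at most $k\dim U$ items of $U$. By Lemma 3 and (3), the maximum-margin rule has expected risk at most $2r(s+1)/(s+1)\le2r(s)/s$. It remains to rule out $r(s)>C_1\varepsilon s$.

Suppose this inequality holds, so that $r(s)>C_1m_L$. Apply Lemma 9 with $w=u=\tau_sP$. Then $u(S)\ge c\,r(s)$ and $\sum_{z\in S}u(z)v_zv_z^\top\preceq12I$.

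Run the assumed learner on the target $h_g$, with $g$ standard Gaussian. Each item has only two possible labels, so $I(g;\text{sample})\le m_L\ln2$. Define $\sigma_z$ as in the proof of Theorem 5, and put $\xi=\sum_{z\in S}u(z)\sigma_zv_z$. Cauchy–Schwarz gives $\|\xi\|^2\le12u(S)$. By (F1),
$$\mathbb E[g\cdot\xi]\le\sqrt{24m_Lu(S)}\le u(S)/4 .$$

With the correct signs, this expectation would be $\sqrt{2/\pi}\,u(S)\ge3u(S)/4$. Let $W\subseteq S$ be the set where the learner errs. Then
$$\frac{u(S)}2\le2\,\mathbb E\sum_{z\in W}u(z)|g\cdot v_z|\le2\sqrt{u(S)\,\mathbb Eu(W)} .$$
Since $u\le sP$, the expected risk is at least $u(S)/(16s)\ge cC_1\varepsilon>\varepsilon$, a contradiction.

*Risk constraints.* Let $L_z=\operatorname{span}\{\phi(z,y)-\phi(z,1):y\in[k]\}$ and $\beta=1/(\varepsilon s)$. Choose a subspace $U$ that minimizes
$$P(L_z\not\subseteq U)+\beta\dim U .$$
Then $\dim U\le\varepsilon s$. Put $S=\{z:L_z\not\subseteq U\}$ and $p=P(S)$. At most $\dim U$ support examples lie outside $S$. By (3), the maximum-margin rule has expected risk at most $p+\varepsilon$. It remains to rule out $p>C_1\varepsilon$.

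Suppose this inequality holds. For $z\in S$, let $b_{z,y}$ be the projection of $\phi(z,y)-\phi(z,1)$ onto $U^\perp$. Let $\mathcal Q_z$ contain, for each map $\pi:[k]\to[k]$, the matrix
$$2\sum_{y\in\pi([k])}b_{z,y}b_{z,y}^\top+2\sum_{y\in[k]}(b_{z,y}-b_{z,\pi(y)})(b_{z,y}-b_{z,\pi(y)})^\top .$$
Each of these matrices dominates every $b_{z,y}b_{z,y}^\top$, and its range is the projection of $L_z$. The minimality of $U$ shows that $u=P/\beta$ satisfies the hypothesis of Lemma 8 on $S$, in the space $U^\perp$. Apply that lemma, and from now on write $b_{z,y}$ for $Ab_{z,y}$ and $Q_z$ for $AQ_zA$.

Let $g$ be standard Gaussian in $U^\perp$, and put $\omega_z=\mathbb E\max_yg\cdot b_{z,y}>0$. Since $b_{z,1}=0$, we have $\|b_{z,y}\|\le\sqrt{2\pi}\,\omega_z$. By (F4), at most $\sqrt k$ of these vectors form a net of radius $C\omega_z/\sqrt{\ln k}$. Take $\pi$ to be the map to the nearest net point. Since $Q_z$ has the smallest trace in its family,
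$$\operatorname{tr}Q_z\le C\omega_z^2\Big(\sqrt k+\frac{k}{\ln k}\Big)\le C\omega_z^2\frac{k}{\ln k}. \tag{8}$$

Fix $\theta_0$ that gives distinct scores to all classes at every item. Take the target $h_g=h_{Ag+\delta\theta_0}$, with $\delta>0$ small enough that $\theta_0$ only breaks ties. It belongs to $\mathcal H_\phi$, it maximizes $g\cdot b_{z,y}$ on $S$, and it does not depend on $g$ outside $S$. Hence $I(g;\text{sample})\le m_Lp\ln k$.

For any classifier $h$, put $\xi(h)=\sum_{z\in S}u(z)b_{z,h(z)}/\omega_z$. For every unit vector $v$, Lemma 8 and (8) give
$$(v\cdot\xi(h))^2\le u(S)\sum_{z\in S}u(z)\frac{v^\top Q_zv}{\omega_z^2}\le C\,u(S)\frac{k}{\ln k}.$$
The logarithms cancel in (F1). Using $p=\beta u(S)$ and the assumed lower bound on $s$, we obtain
$$\mathbb E[g\cdot\xi(\hat h)]\le C\,u(S)\sqrt{\beta km_L}\le u(S)/2 .$$

On the other hand, $\mathbb E[g\cdot\xi(h_g)]=u(S)$. By (F4), the variable $(\max_yg\cdot b_{z,y}-\min_yg\cdot b_{z,y})/\omega_z$ has second moment at most $C$. With $W\subseteq S$ the error set, Cauchy–Schwarz gives $u(S)/2\le C\sqrt{u(S)\,\mathbb Eu(W)}$. The expected risk is therefore at least $cp>\varepsilon$, a contradiction. ∎

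**Proof of Theorem 11.** Let $q=\lfloor k/2\rfloor-1$. Let $K\ge12$ be a multiple of $4$ of order $1/\varepsilon$, with a sufficiently large constant. Put $\gamma=K/\sqrt q$, which is at most $1/2$ by the assumption on $k$.

*The distributions.* The family is indexed by $\sigma\in\{\pm1\}^q$. Draw $b$ uniformly from $\{\pm(2i-1)/(2K):1\le i\le K\}$. Independently, draw a hidden uniform sign $t$, and then $\xi\in\{\pm1\}^q$ with independent coordinates of means $\gamma t\sigma_i$. The item is $(b,\xi)$.

We specify the statistic through the class scores for a weight vector $(\theta_0,\theta)\in\mathbb R^{1+q}$. There are $2q$ *guard* classes with scores $\pm\theta_i-\theta_0$. There are two *main* classes, named $+1$ and $-1$, with scores $\pm\gamma f/4$, where
$$f=\theta_0b+\frac{\theta\cdot\xi}{\gamma q}.$$
If $k$ is odd, one more class has score $-\theta_0$ and is never the unique maximizer.

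To obtain $q+1$ soft sources, center each coordinate of the statistic across the classes, multiply by a small constant, and add $1/k$. This changes no weighted vote, and the source outputs determine $(b,\xi)$.

*Known distribution.* We have $\gamma|f|/4\le(|\theta_0|+\|\theta\|_\infty)/4$. If $\|\theta\|_\infty\ge2\theta_0$, the best guard has score at least $(|\theta_0|+\|\theta\|_\infty)/3$, and the target is constant.

Otherwise, rescale so that $\theta_0=1$ and $\|\theta\|_\infty<2$. The guard scores do not depend on the item, so the target is a step function of $f$ with at most two breakpoints. Moreover,
$$f=b+t\,\frac{\theta\cdot\sigma}{q}+\zeta,\qquad \mathbb E\zeta^2\le4/K^2,$$
and $(t,\zeta)$ is independent of $b$. Dropping $\zeta$ changes the label with probability at most $C/K$. By Chebyshev's inequality, $\hat t=\operatorname{sign}(\sigma\cdot\xi)$ differs from $t$ with probability at most $1/K^2$.

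Every target thus agrees with a function of $(b,\hat t)$ except with probability $C/K$. Predict the label of the first training example with the same value of $(b,\hat t)$. There are $4K$ such values, so with $\ell$ examples the expected risk is at most $4K/\ell+C/K$. Taking $\ell=K^2$ proves part 1.

*Unknown distribution.* Draw $\sigma$ uniformly. Take $\theta=\sigma$, and fix $\theta_0\in(1,2)$ such that $f$ never vanishes. The guards then have negative scores, and the label is $\operatorname{sign}(\theta_0b+t+\zeta)$, with $\mathbb E\zeta^2\le1/K^2$. The event $|b|\le1/4$ has probability $1/4$. Given this event, the label differs from $t$ with probability at most $4/K^2$.

Given $t$ and $\sigma$, the law of $\xi$ has KL divergence at most $q\gamma^2=K^2$ from the uniform law. The label adds at most $\ln2$ of information. So $\ell$ examples satisfy $I(\sigma;\text{sample})\le\ell(K^2+\ln2)$.

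We may assume that the learner predicts only main classes. For a fixed such classifier, let $F(\xi)\in[-1,1]$ be its average prediction over $|b|\le1/4$, and let $F_o$ be the odd part of $F$. Its correlation with $t$ on this event is $\mathsf T_\gamma F_o(\sigma)$.

Since $F_o$ has mean zero, (F5) gives, for $p\ge2$ with $\gamma\sqrt{p-1}\le1$,
$$\|\mathsf T_\gamma F_o\|_p\le\|\mathsf T_{\gamma\sqrt{p-1}}F_o\|_2\le\gamma\sqrt p .$$
For larger $p$, the bound $\gamma\sqrt p$ follows from $|F_o|\le1$. The correlation is therefore centered and $C\gamma$-sub-Gaussian in $\sigma$.

By (F1), the learner's expected correlation is at most $CK^2\sqrt{\ell/q}$. This is at most $1/10$ when $\ell\le c\varepsilon^4k$. Its expected risk, averaged over $\sigma$, is then at least
$$\frac14\Big(\frac12-\frac1{20}-\frac4{K^2}\Big)\ge\frac1{10}. \qquad∎$$
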